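# Symmetry of 1-Greedy Basic Sequences in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 1-greedy basis of a Banach space need not be symmetric, and a basis with Property A need not be unconditional. We show that neither pathology occurs inside the real spaces $L_p$ with their usual norms: for $0<p<\infty$, every infinite normalized sequence in $L_p$ with Property A is a symmetric basic sequence, with a constant depending only on $p$. All such sequences are 1-symmetric if and only if $p$ is an even integer. As a consequence, for $1<p<\infty$, $p\ne2$, no renorming of $L_p$ that makes the Haar basis 1-greedy embeds isometrically in any $L_q$, $q<\infty$.

## 1 Introduction

Let $X$ be an infinite-dimensional real Banach space with a semi-normalized basis $(e_n)_{n=1}^\infty$. For $x\in X$, let $\mathcal G_m(x)$ be the sum of $m$ terms of the expansion of $x$ whose coefficients are largest in absolute value. The basis is *$C$-greedy* [14] if $\|x-\mathcal G_m(x)\|\le C\|x-y\|$ for every linear combination $y$ of $m$ basis vectors. It is *$C$-almost greedy* if this holds whenever $y$ is a coordinate projection of $x$ onto at most $m$ basis vectors.

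The case $C=1$ is governed by *Property A* of Albiac and Wojtaszczyk [5]. In terms of finitely supported vectors $z$, it says that

$$\|z+se_n\|=\|z\pm se_m\|\qquad\text{whenever } n,m\notin\operatorname{supp}z\text{ and }|s|\ge\|z\|_\infty . \tag{1}$$

Here $\|z\|_\infty$ is the largest absolute value of a coefficient of $z$.

**Theorem 1.1** ([5], [1]). *A basis is 1-greedy if and only if it has Property A and all its coordinate projections are contractive. It is 1-almost greedy if and only if it has Property A.*

In general Property A gives much less than symmetry. Dilworth, Odell, Schlumprecht and Zsák [11] constructed 1-greedy bases that are not subsymmetric. Property A does not force the coordinate projections to be contractive [4], and there are conditional bases that have it [3]. Recently Albiac, Ansorena, Berasategui and Berná [2] renormed $L_p$, $1<p<\infty$, so that the Haar basis becomes 1-greedy.

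These examples use norms designed for the purpose. For a given classical norm the situation can be different. It was observed in [5] that if the natural basis of $X\oplus_p\mathbb R$ is 1-greedy, then it is isometrically the basis of $\ell_p$. Dilworth, Freeman, Odell and Schlumprecht [9, Theorem 2] reached the same conclusion for any normalized 1-greedy basis of an $\ell_p$-sum of finite-dimensional spaces. This is the closest earlier result that we know of, and its proof rests on the asymptotic additivity of $\|\cdot\|^p$ in such sums.

In this paper we ask which basic sequences are 1-greedy *in the usual norm of $L_p$*. That additivity fails in $L_p$, and for $p<2$ there are many inequivalent 1-symmetric, hence 1-greedy, basic sequences. We prove that up to equivalence there are no others, even if only Property A is assumed.

In Section 2 we collect some elementary facts, and see that Property A implies 1-symmetry when $p$ is an even integer.

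In Section 3 we show that for $p\ge2$ Property A implies symmetry with constant at most $30p^2$.

Section 4 contains the main argument. For $0<p<2$ we prove that a vector whose coefficients are all small compared with its norm has almost the same norm as each of its rearrangements. Symmetry follows, with an absolute constant for $1\le p<2$.

In Section 5 we characterize the basic sequences in $L_p$ that have a 1-greedy copy in $L_p$, and obtain a restriction on all 1-greedy renormings of the Haar basis.

Section 6 gives two examples. They show that the conclusion cannot be improved to 1-symmetry unless $p$ is an even integer, and that for $1\le p<\infty$, $p\neq2$, the hypothesis cannot be weakened to $(1+\varepsilon)$-greediness.

Scalars are real, sequences are infinite, and $L_p=L_p(0,1)$. From now on $(e_n)$ denotes the unit vectors of $c_{00}$. A *rearrangement* of $x\in c_{00}$ is a vector obtained from $x$ by permuting coordinates and changing signs. Given a sequence $(f_n)$ in $L_p$, we put

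$$Tx=\sum_n x(n)f_n,\qquad \|x\|=\|Tx\|_{L_p},\qquad \Phi(x)=\|x\|^p .$$

We say that $(f_n)$ has Property A if (1) holds, without assuming that $(f_n)$ is basic. It is *$C$-symmetric* if $\|y\|\le C\|x\|$ whenever $y$ is a rearrangement of $x$. A normalized $C$-symmetric sequence is an unconditional basic sequence, since a coordinate projection is an average of two changes of signs.

## 2 Preliminary Results

Throughout Sections 2, 3 and 4, $(f_n)$ is a normalized sequence in $L_p$ with Property A.

**Proposition 2.1** *If $p$ is an even integer, then $(f_n)$ is 1-symmetric.*

PROOF: If $n,m\notin\operatorname{supp}z$, then $\Phi(z+se_n)-\Phi(z\pm se_m)$ is a polynomial in $s$ that vanishes for large $s$, hence for all $s$. So any coefficient can be moved to any vacant position, with either sign. Every rearrangement of a vector is reached by finitely many such moves. $\square$

In the rest of this section $0<p<2$. On $(0,1)\times\mathbb R$ consider the measure $d\nu=c_p|u|^{-1-p}\,d\omega\,du$, where $c_p\int_{\mathbb R}(1-\cos u)|u|^{-1-p}du=1$. For $z\in c_{00}$ put $E_z(\omega,u)=\exp(iu\,Tz(\omega))$. A change of variable gives the classical formula

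$$\Phi(z)=\int(1-\operatorname{Re}E_z)\,d\nu=\frac12\int|E_z-1|^2\,d\nu . \tag{2}$$

Since $|E_{z+z'}-1|\le|E_z-1|+|E_{z'}-1|$, the function $\sqrt\Phi$ is subadditive. In particular

$$M(x)=\sup\{\Phi(y): y\text{ is a rearrangement of }x\}$$

is finite.

**Lemma 2.2** *Let $x\in c_{00}$, and let $y=\sum_j y_j$ be a rearrangement of $x$, the $y_j$ being multiples of distinct unit vectors.*

*(i) $\|x\|_\infty^p\le4\Phi(x)$.*

*(ii) If $z$ is the sum of some of the $y_j$, then $\Phi(z)\le4M(x)$.*

*(iii) If the $\xi_j$ are independent random variables with mean $\alpha$ and variance $\beta$, then*

$$\mathbb E\,\Phi\Big(\sum_j\xi_jy_j\Big)\le\big(|\alpha|^p+3\beta^{p/2}\big)M(x).$$

PROOF: (i) Write $x=z+se_n$ with $n\notin\operatorname{supp}z$ and $|s|=\|x\|_\infty$. Then $2se_n=x-(z-se_n)$, so (1) and subadditivity give $|2s|^p\le4\Phi(x)$.

(ii) The vector $2z$ is the sum of two rearrangements of $x$.

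(iii) For real numbers $b_j$, Jensen's inequality gives

$$\mathbb E\Big|\sum\xi_jb_j\Big|^p\le\Big(\alpha^2\Big(\sum b_j\Big)^2+\beta\sum b_j^2\Big)^{p/2}\le|\alpha|^p\Big|\sum b_j\Big|^p+\beta^{p/2}\Big(\sum b_j^2\Big)^{p/2}.$$

If $R=\sum\varepsilon_jb_j$ with independent random signs, then $\mathbb ER^4\le3(\mathbb ER^2)^2$, and Hölder's inequality yields $(\sum b_j^2)^{p/2}\le3\,\mathbb E|R|^p$. Now take $b_j=Ty_j(\omega)$ and integrate. $\square$

## 3 The Case $p\ge2$

If the terms of a vector are added in increasing order of size, Property A applies at every step. Two rearrangements can then be compared in the manner of tangent sequences of martingale differences (cf. [8]).

**Theorem 3.1** *If $2\le p<\infty$, every normalized sequence in $L_p$ with Property A is $30p^2$-symmetric.*

PROOF: For real $b$ and $d$ put

$$D(b,d)=\frac{|b+d|^p+|b-d|^p}{2}-|b|^p=\frac{p(p-1)}2\int_0^{|d|}\!\!\int_{b-r}^{b+r}|v|^{p-2}\,dv\,dr .$$

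This is a non-negative, non-decreasing function of $|b|$. Since $\max_\pm|b\pm b'|\ge|b|$, we get $D(b+b',d)+D(b-b',d)\ge D(b,d)$.

For $a\ge\|z\|_\infty$ and $n\notin\operatorname{supp}z$, Property A shows that

$$\Delta(z,a):=\Phi(z\pm ae_n)-\Phi(z)=\int_0^1D(Tz,af_n)\,d\omega\ \ge0$$

depends neither on $n$ nor on the sign. Hence, if $z$ and $z'$ are disjointly supported and $a\ge\|z+z'\|_\infty$,

$$\Delta(z+z',a)+\Delta(z-z',a)\ge\Delta(z,a). \tag{3}$$

Let $x=\sum_{j=1}^Nx_j$ and $y=\sum_{j=1}^Ny_j$, where the $x_j$ and $y_j$ are multiples of $2N$ distinct unit vectors, $\|x_j\|=\|y_j\|=a_j$, and $a_1\le\dots\le a_N$. Let $\delta_j$ be independent $\{0,1\}$-valued random variables with mean $\theta=1/(2e)$. Put $z_k=\sum_{j\le k}\delta_jx_j$ and $v_k=\sum_{j\le k}y_j$. Then

$$\mathbb E\,\Phi(z_N)=\theta\sum_{k=1}^N\mathbb E\,\Delta(z_{k-1},a_k).$$

On the other hand, adding first $\pm y_k$ and then $\delta_kx_k$, we find

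$$\Phi(z_k\pm v_k)-\Phi(z_{k-1}\pm v_{k-1})\ge\Delta(z_{k-1}\pm v_{k-1},a_k).$$

We sum over $k$ and over both signs, and use (3). With $\mu=(\mathbb E\,\Phi(z_N))^{1/p}$, Minkowski's inequality gives

$$\theta^{-1}\mu^p\le\mathbb E\,\Phi(z_N+y)+\mathbb E\,\Phi(z_N-y)\le2(\mu+\|y\|)^p .$$

Thus $\|y\|\ge(e^{1/p}-1)\mu\ge\mu/p$. By convexity $\mu\ge\theta\|x\|$, so $\|x\|\le2ep\|y\|$.

Two arbitrary rearrangements can be compared through a third one whose support is disjoint from both. This gives the constant $(2ep)^2\le30p^2$. $\square$

## 4 The Case $p<2$

For $p<2$ the monotonicity behind (3) is lost. We replace it with the following estimate.

**Theorem 4.1** *Let $0<p<2$ and let $(f_n)$ be a normalized sequence in $L_p$ with Property A. If $y$ is a rearrangement of $x\in c_{00}\setminus\{0\}$, then*

$$\big|\,\|x\|^p-\|y\|^p\big|\le162\,M(x)\Big(\frac{\|x\|_\infty^p}{M(x)}\Big)^{p/24}.$$

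*In particular $\|y\|/\|x\|\to1$ as $\|x\|_\infty/\|x\|\to0$, at a rate depending only on $p$.*

We will pass from $x$ to $y$ by exchanging terms at random, as in Lindeberg's method. The difficulty is that the term being exchanged is usually not the largest one. To handle this, we change the measure $\nu$ by a density that Property A makes undetectable, and then apply the Cauchy–Schwarz inequality.

All integrals in this section are with respect to $\nu$. A *polynomial* is a finite formal sum $F=\sum_zc_zE_z$ with complex coefficients, which we also regard as a bounded function. We say that $F$:

- has *degree at most $s$* if $\|z\|_\infty\le s$ for every $z$ in the sum;
- is *free of* $I\subset\mathbb N$ if every $z$ in the sum vanishes on $I$;
- is *centered* if $\sum c_z=0$.

By (2), centered polynomials belong to $L_2(\nu)$. The product of a centered polynomial and any polynomial is centered. A product of polynomials of degree at most $s$ that involve disjoint sets of indices has degree at most $s$. Finally, put

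$$S_n(s)=\tfrac14|E_{se_n}-1|^2=\tfrac14(2-E_{se_n}-E_{-se_n}),$$

so that $0\le S_n(s)\le1$ and $\int S_n(s)=|s|^p/2$.

**Lemma 4.2** *Let $F$ be a polynomial of degree at most $|s|$, free of $\{n,m\}$.*

*(i) If $F$ is centered, then $\int F\,(E_{se_n}-E_{se_m})=0$.*

*(ii) In any case, $\int F\,S_n(s)=\int F\,S_m(s)$.*

PROOF: The integrand in (i) is a product of two functions in $L_2(\nu)$. Its integral equals that of its even part in $u$. By (2) this is $\sum_zc_z\big(\Phi(z+se_m)-\Phi(z+se_n)\big)$, which vanishes by (1). Part (ii) follows from (i) for centered $F$, and it is clear for constant $F$. $\square$

The next lemma provides the change of density. As in [9], we send a largest coefficient to infinity.

**Lemma 4.3** *For each $\tau>0$ there is a measurable function $W$, with $0\le W\le1$ and $\int W^2\le\tau^p/2$, that has the following property. Let $\eta>0$ and*

$$\rho_n=\frac{\eta+S_n(\tau)}{\eta+W}.$$

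*If $I$ is finite, $h\in C[0,1]$, and $F$ is an integrable polynomial of degree at most $\tau$ that is free of $I$, then*

$$\int F\,h(W)\prod_{n\in I}\rho_n=\int F\,h(W).$$

PROOF: Write $S_n=S_n(\tau)$. Since $\int S_n^2\le\tau^p/2$, some subsequence converges weakly in $L_2(\nu)$. Let $W$ be its limit.

Let $G$ be an integrable polynomial of degree at most $\tau$, free of $\{n\}$. For distinct and sufficiently large $r,r_1,\dots,r_k$, Lemma 4.2(ii) gives

$$\int G\,S_{r_1}\cdots S_{r_k}(S_n-S_r)=0 .$$

As $G\in L_2(\nu)$, we may let $r,r_1,\dots,r_k$ tend to infinity along the subsequence, one after another. This gives $\int G\,W^k(S_n-W)=0$ for all $k\ge0$. By the Weierstrass theorem,

$$\int G\,h(W)(S_n-W)=0,\qquad h\in C[0,1]. \tag{4}$$

Now for $n\in I$ we have

$$F\,h(W)(\rho_n-1)\prod_{l\in I\setminus\{n\}}\rho_l=\Big[F\prod_{l\in I\setminus\{n\}}(\eta+S_l)\Big]\frac{h(W)}{(\eta+W)^{|I|}}\,(S_n-W).$$

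By (4) this function has integral zero. So the factors $\rho_n$ can be removed one at a time. $\square$

We fix some notation for the next two lemmas. Let $0<a_1\le\dots\le a_N=t$, and let $n_j,m_j,r_j$ $(1\le j\le N)$ be $3N$ distinct indices. Put

$$x_j=a_je_{n_j},\qquad y_j=a_je_{m_j},\qquad x=\sum_jx_j,\qquad y=\sum_jy_j,$$

and assume that $M(x)=1$. Let $\tau=2t$, and let $W$ be given by Lemma 4.3. For a parameter $0<\kappa<1$ define $\chi_0=1$ and

$$\chi_k=\prod_{j\le k}\big(1-\kappa S_{r_j}(a_j)\big),\qquad V_k=S_{n_k}(a_k)+S_{m_k}(a_k).$$

Thus $\chi_k$ is a polynomial of degree at most $a_k$, and $1\ge\chi_1\ge\dots\ge\chi_N\ge0$. We use $\chi_N$ to truncate (2):

$$\Psi(z)=\int\chi_N\,(1-\operatorname{Re}E_z).$$

**Lemma 4.4** *We have $\int(1-\chi_N)\le3\kappa^{p/2}$ and $\big\|\sum_{k=1}^N\chi_kV_k\big\|_{L_2(\nu)}\le6/\kappa$.*

PROOF: Let the $\xi_j$ be independent, equal to $1$ and $-1$ with probability $\kappa/4$ each, and $0$ otherwise. Put $v=\sum\xi_ja_je_{r_j}$. Then $\chi_N=\mathbb E\,E_v$, so $\int(1-\chi_N)=\mathbb E\,\Phi(v)\le3\kappa^{p/2}$ by Lemma 2.2(iii).

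Put $Y_k=S_{n_k}(a_k)$ and $U=\sum_k\chi_kY_k$. If $F=1$, or $F=Y_j$ with $j<k$, Lemma 4.2(ii) gives

$$\int F\chi_kY_k\le\int F\chi_{k-1}Y_k=\int F\chi_{k-1}S_{r_k}(a_k)=\frac1\kappa\int F(\chi_{k-1}-\chi_k).$$

Summing these inequalities, we obtain

$$\int U\le\frac3\kappa,\qquad \sum_{j<k}\int Y_j\chi_kY_k\le\frac1\kappa\sum_j\int Y_j\chi_j\le\frac3{\kappa^2}.$$

Since $U^2\le U+2\sum_{j<k}Y_j\chi_kY_k$, it follows that $\int U^2\le9/\kappa^2$. The same argument applies with $m_k$ in place of $n_k$. $\square$

**Lemma 4.5** *Let $B\subset\{1,\dots,N\}$ and $z=\sum_{j\notin B}z_j$, where each $z_j$ is either $x_j$ or $y_j$. Then*

$$\Big|\sum_{j\in B}\big(\Psi(z+y_j)-\Psi(z+x_j)\big)\Big|^2\le352\int W\sum_{j\in B}\chi_jV_j .$$

PROOF: Let $I=\{n_j,m_j:j\in B\}$. For $j\in B$ put

$$d_j(s)=E_{se_{n_j}}-E_{se_{m_j}},\qquad F_j=\chi_NE_z-\chi_j .$$

The polynomial $F_j$ is centered, has degree at most $t$, and is free of $I$. By Lemma 4.2(ii), $\int\chi_j\operatorname{Re}d_j(a_j)=0$. Therefore

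$$\Psi(z+y_j)-\Psi(z+x_j)=\operatorname{Re}\int F_j\,d_j(a_j). \tag{5}$$

For $n\in\{n_j,m_j\}$ define

$$q_n=(E_{a_je_n}-1)(1-E_{-\tau e_n})=E_{a_je_n}-1-E_{(a_j-\tau)e_n}+E_{-\tau e_n}.$$

This is a centered polynomial of degree at most $\tau$, and

$$|q_n|^2=16\,S_n(a_j)\,S_n(\tau). \tag{6}$$

Fix $\eta>0$, take $\rho_n$ as in Lemma 4.3, and put $\rho=\prod_{n\in I}\rho_n$. Define

$$P_j=q_{n_j}-q_{m_j}=d_j(a_j)-d_j(a_j-\tau)+d_j(-\tau),\qquad Q_j=\frac{q_{n_j}}{\rho_{n_j}}-\frac{q_{m_j}}{\rho_{m_j}}.$$

We have

$$\int F_j\,d_j(a_j)=\int F_jP_j=\int\rho\,F_jQ_j . \tag{7}$$

The first equality holds by Lemma 4.2(i), because $\tau\ge\tau-a_j\ge t$. The second is Lemma 4.3, applied to $F_jq_n$ and $I\setminus\{n\}$ for $n=n_j$ and $n=m_j$.

For $1\le k<N$ let $w_k=\chi_k-\chi_{k+1}$ and $H_k=-1$. Let $w_N=\chi_N$ and $H_N=E_z-1$. Then $w_k\ge0$, $\chi_j=\sum_{k\ge j}w_k$ and $F_j=\sum_{k\ge j}w_kH_k$. Writing $R_k=\sum_{j\in B,\,j\le k}Q_j$, we get $\sum_{j\in B}F_jQ_j=\sum_kw_kH_kR_k$. By the Cauchy–Schwarz inequality,

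$$\Big|\sum_{j\in B}\int\rho F_jQ_j\Big|^2\le\Big(\int\rho\sum_kw_k|H_k|^2\Big)\Big(\int\rho\sum_kw_k|R_k|^2\Big). \tag{8}$$

For the first factor, note that $\sum_kw_k|H_k|^2\le1-\chi_N+|E_z-1|^2$. The right-hand side is an integrable polynomial of degree at most $t$, free of $I$. By Lemmas 4.3, 4.4 and 2.2(ii), the first factor is at most

$$\int(1-\chi_N)+2\Phi(z)\le11 .$$

The second factor equals

$$\sum_{j,k\in B}\int\rho\,\chi_{\max(j,k)}\,Q_j\overline{Q_k}.$$

We claim that the terms with $j\ne k$ vanish. By conjugation we may assume $j<k$. Apply Lemma 4.3 to $\chi_kq_n\overline{q_m}$ and $I\setminus\{n,m\}$, for $n\in\{n_j,m_j\}$ and $m\in\{n_k,m_k\}$. This gives

$$\int\rho\,\chi_kQ_j\overline{Q_k}=\int\chi_kP_j\overline{P_k}.$$

The last integral is a linear combination of integrals $\int\chi_k\,d_j(s)\,d_k(s')$ with $|s'|\ge a_k$. Each of them is zero by Lemma 4.2(i): take $F=\chi_kd_j(s)$ if $|s|\le|s'|$, and $F=\chi_kd_k(s')$ otherwise.

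For the diagonal terms, (6) gives $|q_n|^2/\rho_n\le16(\eta+W)S_n(a_j)$ when $n\in\{n_j,m_j\}$. Using Lemma 4.3 once more,

$$\int\rho\,\chi_j|Q_j|^2\le32\sum_{n\in\{n_j,m_j\}}\int\chi_jS_n(a_j)(\eta+W)\prod_{l\in I\setminus\{n\}}\rho_l=32\int(\eta+W)\chi_jV_j .$$

We combine these estimates with (5), (7) and (8), and let $\eta\to0$. This is allowed because $V_j$ is integrable. $\square$

PROOF OF THEOREM 4.1: It is enough to prove the inequality with constant $81$ when $x$ and $y$ have disjoint supports, since in general we can pass through a third rearrangement. Changing the signs of some of the $f_n$ affects neither (1) nor $M$. So after scaling we may assume that $x$ and $y$ are as above, with $M(x)=1$. Put $\sigma=t^p$. We may also assume $\sigma<1$, as otherwise the inequality is trivial.

For $0\le\lambda\le1$, let $z_1,\dots,z_N$ be independent random vectors, where $z_j$ takes the values $0$, $x_j$, $y_j$ with probabilities $\kappa$, $(1-\kappa)\lambda$, $(1-\kappa)(1-\lambda)$ respectively. Put

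$$z=\sum_jz_j,\qquad B=\{j:z_j=0\},\qquad G(\lambda)=\mathbb E\,\Psi(z).$$

Differentiating the product of the probabilities and using independence, we get

$$\begin{aligned}G'(\lambda)&=(1-\kappa)\sum_{j=1}^N\mathbb E\big[\Psi(z-z_j+x_j)-\Psi(z-z_j+y_j)\big]\\&=\frac{1-\kappa}{\kappa}\,\mathbb E\sum_{j\in B}\big(\Psi(z+x_j)-\Psi(z+y_j)\big).\end{aligned}$$

Since $\int W^2\le2\sigma$, Lemma 4.4 yields

$$\mathbb E\int W\sum_{j\in B}\chi_jV_j=\kappa\int W\sum_{j=1}^N\chi_jV_j\le6\sqrt{2\sigma}.$$

By Lemma 4.5 and Jensen's inequality,

$$|G(1)-G(0)|\le57\,\sigma^{1/4}/\kappa. \tag{9}$$

Next we compare $G(1)$ with $\Phi(x)$. When $\lambda=1$ we have $x-z=\sum_{j\in B}x_j$, so $\mathbb E\,\Phi(x-z)\le4\kappa^{p/2}$ by Lemma 2.2(iii). As $\Phi(x)\le1$ and $\Phi(z)\le4$, the subadditivity of $\sqrt\Phi$ gives

$$\mathbb E|\Phi(x)-\Phi(z)|\le3\,\mathbb E\sqrt{\Phi(x-z)}\le6\kappa^{p/4}.$$

Moreover $0\le\Phi(z)-\Psi(z)\le2\int(1-\chi_N)\le6\kappa^{p/2}$. Hence $|G(1)-\Phi(x)|\le12\kappa^{p/4}$, and in the same way $|G(0)-\Phi(y)|\le12\kappa^{p/4}$. Using (9) with $\kappa=\sigma^{1/6}$, we conclude that

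$$|\Phi(x)-\Phi(y)|\le24\sigma^{p/24}+57\sigma^{1/12}\le81\sigma^{p/24}.\qquad\square$$

**Theorem 4.6** *If $0<p<2$, every normalized sequence in $L_p$ with Property A is $C_p$-symmetric, where $C_p$ depends only on $p$ and $\sup_{1\le p<2}C_p<\infty$.*

PROOF: Let $x\ne0$ and $\sigma_0=324^{-24/p}$. If $\|x\|_\infty^p\le\sigma_0M(x)$, taking the supremum over $y$ in Theorem 4.1 gives $\Phi(x)\ge M(x)/2$. Otherwise Lemma 2.2(i) gives $\Phi(x)\ge\sigma_0M(x)/4$. So we can take $C_p=(4/\sigma_0)^{1/p}$. $\square$

We have not tried to optimize the constants. We do not know whether the symmetric constant stays bounded as $p\to\infty$, or whether Theorem 4.1 has an analogue for all $p>2$.

## 5 Renorming

We can now decide when a basic sequence can be made 1-greedy without leaving the class of subspaces of $L_p$.

**Theorem 5.1** *Let $1\le p<\infty$. For a semi-normalized basic sequence $(h_n)$ in $L_p$ the following are equivalent:*

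*(i) $(h_n)$ is symmetric;*

*(ii) $(h_n)$ is equivalent to a 1-greedy basic sequence in $L_p$;*

*(iii) $(h_n)$ is equivalent to a 1-almost greedy basic sequence in $L_p$.*

PROOF: Clearly (ii) implies (iii). The terms of a sequence with Property A all have the same norm, so (iii) implies (i) by Theorems 1.1, 3.1 and 4.6.

That (i) implies (ii) is a standard averaging argument. Let $\|x\|_N^p$ be the average of $\|\sum_n(\gamma x)(n)h_n\|_{L_p}^p$ over all signed permutations $\gamma$ of the first $N$ coordinates. These norms on $c_{00}$ are uniformly equivalent to $\|\sum_nx(n)h_n\|_{L_p}$, and each embeds isometrically in $L_p$. Their limit along a free ultrafilter is 1-symmetric and embeds isometrically in an ultrapower of $L_p$. That ultrapower is an $L_p(\mu)$-space [7], so its separable subspaces embed isometrically in $L_p$. Finally, 1-symmetric bases are 1-greedy [5]. $\square$

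**Corollary 5.2** *Let $1<p<\infty$, $p\ne2$. If $X$ is isomorphic to $L_p$ and has a basis with Property A, then $X$ is not isometric to a subspace of $L_q$ for any $0<q<\infty$.*

PROOF: Otherwise $L_p$ would have a symmetric basis, by Theorem 3.1 or Theorem 4.6. This is well known to be false. Indeed, by duality we may assume $p>2$. A symmetric basis of $L_p$ would be weakly null, so by [13] it would have a subsequence equivalent to the basis of $\ell_2$ or of $\ell_p$. By symmetry $L_p$ would then be isomorphic to one of these two spaces, which it is not. $\square$

The corollary applies to the renormings of [2]. It also excludes every square-function norm

$$|||x|||=\Big\|\Big(\sum_n|x(n)|^2u_n^2\Big)^{1/2}\Big\|_{L_q},$$

whatever the functions $u_n\in L_q$ are, because independent Gaussian variables embed such a norm isometrically in $L_q$. A norm of this kind was used in [5] to make lacunary Haar systems $(1+\varepsilon)$-democratic. Those systems span spaces isomorphic to $L_p$, so for $p\ne2$ no equivalent norm of this kind makes them 1-greedy.

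## 6 Examples

### 6.1 1-Greedy in $L_p$ does not imply 1-Symmetric, unless $p$ is even

We construct one sequence of random variables that serves for all $p$. The starting point is the classical fact that distinct characteristic functions can agree on an interval (see [12, Chapter XV]).

Let $\alpha\ne0$ be a real, even $C^\infty$ function supported in $\{1\le|s|\le2\}$, and put $\beta(s)=\alpha(s/3)$. Then $\alpha$ and $\beta$ are the Fourier transforms of real, even Schwartz functions $a$ and $b$ of integral zero. After multiplying $\alpha$ by a constant, we may assume that $w=|a|+|b|$ is a probability density. Let $\varphi$ be its characteristic function.

Let $\zeta$ be a random sign. Conditionally on $\zeta$, let the $f_n$ be independent, with density $w+\zeta(a+b)$ for $n=1$ and density $w+\zeta b$ for $n\ge2$. Each $f_n$ has density $w$, so it has moments of all orders. The joint law is invariant under changes of signs. For $x\in c_{00}$ we have $\mathbb E\exp(iTx)=\Lambda(x)+R(x)$, where

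$$\Lambda(x)=\mathbb E\prod_{n\ge1}(\varphi+\zeta\beta)(x(n)),\qquad R(x)=\alpha(x(1))\,\mathbb E\Big[\zeta\prod_{n\ge2}(\varphi+\zeta\beta)(x(n))\Big].$$

The function $\Lambda$ is invariant under all rearrangements. The function $R$ is invariant under changes of signs and under permutations fixing $1$, and it vanishes if $x(1)=0$. It also vanishes if $|x(1)|=\|x\|_\infty$. Indeed, in that case either $\alpha(x(1))=0$, or all the $\beta(x(n))$ are zero and we use $\mathbb E\zeta=0$.

Consequently $\Lambda+R$ takes the same value at the two vectors in (1), and the same is true of all their scalar multiples. So $T(z+se_n)$ and $T(z\pm se_m)$ have the same distribution. Once normalized, $(f_n)$ therefore has Property A in every $L_p$. By Theorem 1.1 it is 1-greedy for every $1\le p<\infty$.

Now compare $x=e_1+3e_2$ with its rearrangement $y=e_3+3e_2$. The characteristic functions of $Tx$ and $Ty$ differ by $\alpha(u)\beta(3u)=\alpha(u)^2$, so their densities differ by a Schwartz function. Away from the origin, the distributional Fourier transform of $|v|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|u|^{-p-1}$. Hence, before normalization,

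$$\mathbb E|Tx|^p-\mathbb E|Ty|^p=-\frac{\Gamma(p+1)\sin(\pi p/2)}{\pi}\int_{\mathbb R}\frac{\alpha(u)^2}{|u|^{p+1}}\,du .$$

This is zero only when $p$ is an even integer. Together with Proposition 2.1 we obtain:

**Theorem 6.1** *Let $0<p<\infty$. Every normalized sequence in $L_p$ with Property A is 1-symmetric if and only if $p$ is an even integer. For $p\ge1$ the same equivalence holds for 1-greedy basic sequences.*

The exceptional exponents are the same as in the equimeasurability theorem for isometries of subspaces of $L_p$ [15].

### 6.2 $(1+\varepsilon)$-Greedy in $L_p$ does not imply Subsymmetric, unless $p=2$

We adapt the weighted example of a 1-democratic basis without Property A given in [5]. Let $1\le p<\infty$, $p\ne2$, and put $r=\min(p,2)$, $s=\max(p,2)$. For $\delta>0$ define

$$[x]=\Big(\sum_nn^{r/s-1}|x(n)|^r\Big)^{1/r},\qquad \|x\|_\delta=\big(\|x\|_{\ell_s}^p+\delta^p[x]^p\big)^{1/p}.$$

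This norm embeds isometrically in $\ell_p\oplus_p\ell_2$, hence in $L_p$ (see [6]). The unit vectors are semi-normalized and 1-unconditional.

Write $1_A=\sum_{n\in A}e_n$. Then $[1_A]\le c|A|^{1/s}$ with $c=(s/r)^{1/r}$. If $|A|=|B|$ and both sets are disjoint from $\operatorname{supp}z$, we get

$$\|z+1_A\|_\delta\le\big(\|z+1_B\|_{\ell_s}^p+\delta^p[z]^p\big)^{1/p}+c\delta|B|^{1/s}\le(1+c\delta)\|z+1_B\|_\delta .$$

A 1-unconditional basis that satisfies this inequality for $\|z\|_\infty\le1$ is $(1+c\delta)$-greedy [10, Theorem 2].

On the other hand, let $x=\sum_{n\le N}n^{-1/s}e_n$ and $H_N=\sum_{n\le N}1/n$. Then $\|x\|_\delta\ge\delta H_N^{1/r}$, while the norms of the successive right shifts of $x$ tend to $H_N^{1/s}$. Since $r<s$, the basis is neither subsymmetric nor symmetric, however small $\delta$ is.

## References

[1] F. Albiac and J. L. Ansorena, *Characterization of 1-almost greedy bases*, arXiv:1506.03397.

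[2] F. Albiac, J. L. Ansorena, M. Berasategui and P. M. Berná, *Isometric renormings for greedy bases in Banach spaces, with applications to the Haar system in $L_p[0,1]$, $1<p<\infty$*, arXiv:2603.21733.

[3] F. Albiac, J. L. Ansorena, P. M. Berná and M. Berasategui, *Conditional bases with Property (A)*, arXiv:2409.04883.

[4] F. Albiac, J. L. Ansorena, Ó. Blasco, H. V. Chu and T. Oikhberg, *Counterexamples in isometric theory of symmetric and greedy bases*, J. Approx. Theory **297** (2024), 105970.

[5] F. Albiac and P. Wojtaszczyk, *Characterization of 1-greedy bases*, J. Approx. Theory **138** (2006), 65-86.

[6] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[7] D. Dacunha-Castelle and J.-L. Krivine, *Applications des ultraproduits à l'étude des espaces et des algèbres de Banach*, Studia Math. **41** (1972), 315-334.

[8] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, New York, 1999.

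[9] S. J. Dilworth, D. Freeman, E. Odell and Th. Schlumprecht, *Greedy bases for Besov spaces*, arXiv:0910.3867.

[10] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák, *Renorming spaces with greedy bases*, arXiv:1403.3777.

[11] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, *Renormings and symmetry properties of 1-greedy bases*, J. Approx. Theory **163** (2011), 1049-1075.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[13] M. I. Kadec and A. Pełczyński, *Bases, lacunary sequences and complemented subspaces in the spaces $L_p$*, Studia Math. **21** (1962), 161-176.

[14] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365-379.

[15] W. Rudin, *$L^p$-isometries and equimeasurability*, Indiana Univ. Math. J. **25** (1976), 215-228.
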